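# On the power of randomly initialized Transformer classifiers learned by gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We take a Transformer encoder with six blocks, or a fully connected ReLU network with six hidden layers, draw its weights independently from Gaussian distributions at the usual scale, and run plain gradient descent with a constant step size on the empirical logistic loss. For inputs of fixed dimension we prove that, with inverse polynomial probability, a network of polynomial size ends up computing the classifier returned by any prescribed polynomial-time learning algorithm. Hence, for every distribution, the best of polynomially many runs performs as well as every algorithm with a given polynomial running time, up to the cost of splitting the sample. For Transformers the result extends to sequences of arbitrary length, provided the algorithm returns a function of a sum over the tokens. In particular, Transformers of constant depth and embedding dimension learn parities of $l$ bits from $O(l)$ examples in this way.

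## 1 Introduction

### 1.1 Scope of this article

Kohler and Krzyżak (2024) asked which problems Transformers can solve when approximation, generalization and optimization are all taken into account. For hierarchical composition models they obtained a rate of convergence that does not depend on the dimension. Their estimate combines more than $\exp((\log n)^3\sqrt n)$ encoders. As they point out, it succeeds because a good classifier is already among the randomly initialized ones.

This leaves open what gradient descent can achieve with polynomial resources. There is an obvious ceiling, namely the performance of the best polynomial-time algorithm. We show that in their setting of fixed input dimension this ceiling is attained.

### 1.2 Pattern recognition

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $[0,1]^{d\cdot l}\times\{-1,1\}$. An input $x=(x_1,\dots,x_l)$ consists of $l$ tokens in $[0,1]^d$. Put $m(x)=\mathbf P\{Y=1|X=x\}$ and $\eta^*=\operatorname{sgn}(2m-1)$. The excess risk of a fixed classifier $\eta$ is
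$$\mathcal E(\eta)=\mathbf P\{\eta(X)\ne Y\}-\mathbf P\{\eta^*(X)\ne Y\}.$$

Inputs are recorded with finite precision. Let $G_N=\{0,1/N,\dots,1\}^d$, and let $[x]\in G_N^l$ be $x$ with all components rounded down. A classifier on $G_N^l$ is applied to $x$ by evaluating it at $[x]$.

**Definition 1.** **a)** A *learning algorithm* is a probabilistic Turing machine that receives $l$, $N$, a sample from $G_N^l\times\{-1,1\}$ and a point of $G_N^l$, and returns a label. Using the same random bits for all points turns the sample into a random classifier on $G_N^l$.

**b)** A *sum algorithm* receives no point. It returns tables of functions $\phi_j:G_N\to\mathbb N_0$ and $g:\{0,\dots,l\}\to\{-1,1\}$ with $\sum_j\phi_j(x_j)\le l$ for all $x\in G_N^l$. Its classifier is $g(\sum_{j=1}^l\phi_j(x_j))$.

Parities have the form in b). So do halfspaces with polynomially bounded integer weights and functions of a bounded number of tokens, once the input is padded with polynomially many blank tokens.

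### 1.3 Learning of a Transformer encoder

We train all weights by full-batch gradient descent with one constant step size. There is no projection, pruning, truncation or regularization. Training is repeated from independent initializations on one half of the sample, and the other half selects one of the runs. The widths, the step size and the number of runs are fixed powers of the number $T$ of gradient steps.

### 1.4 Main results

Let $\mathcal A$ be any learning algorithm with running time $\tau$, and let $\mathcal A_k$ be its classifier for a sample of size $k$. If $T$ exceeds a polynomial in $n$, $N$ and $\tau$, then our estimate $\eta_n$ satisfies
$$\mathbf E\,\mathcal E(\eta_n)\le \mathbf E\,\mathcal E(\mathcal A_{\lceil n/2\rceil})+c\sqrt{\frac{\log T}{n}}$$
for every distribution. Under a noise condition there is a version with a smaller remainder. The estimate is not told what $\mathcal A$ is. For Transformers and sum algorithms the required size is also polynomial in $l$.

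The initialization does not have to guess the classifier. It only has to guess a learning rule, and this takes a constant number of weights. Our networks have two wide layers. We show that gradient descent can use the second as the tape of a computer and the first as the position of its head. It copies the sample to the tape, runs $\mathcal A$, and leaves the resulting classifier on the tape. The random bits of $\mathcal A$ come from the initial weights of the second wide layer.

### 1.5 Discussion of related results

Transformers were introduced by Vaswani et al. (2017). For empirical risk minimizers, rates in hierarchical composition models were proved by Schmidt-Hieber (2020), Kohler and Langer (2021) and, for Transformers, Gurevych, Kohler and Şahin (2022). Guarantees that include the optimization usually concern a particular model; see Braun et al. (2024), Daniely (2026), Ren et al. (2026) and Zhang et al. (2026). The mean-field results of Chizat and Bach (2018) and Petit, Poon and Peyré (2026) concern infinite width. Results on Turing completeness (Pérez, Barceló and Marinkovic (2021)) describe what a Transformer can represent, not what training finds.

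Closest to this article are the following universality theorems.

- Abbe and Sandon (2023) proved that stochastic gradient descent can emulate every efficient learning algorithm. Abbe et al. (2021) extended this to mini-batches and full batches when gradients are sufficiently precise; see also Welper (2022). In these results the wiring and the initial weights are designed for the purpose. We borrow their idea of storing data in weights through gradient steps.
- Goel et al. (2022) obtained universality from a random initialization. They use a special recurrent convolutional architecture in which weight sharing leaves a constant number of weights to encode the algorithm. We borrow their idea of hitting such weights by restarts and selecting by validation, which goes back to Levin's (1973) universal search.

In these constructions the forward pass performs the emulated computation, so the depth grows with it. Our networks have constant depth, and the computation is spread over the gradient steps. To our knowledge, ours is the first universality theorem for fully connected networks, or for Transformers, with independent Gaussian initial weights. It shows that recurrence and weight sharing are not needed in fixed dimension. The earlier theorems remain more general in one respect: they allow arbitrary efficiently computable classifiers in growing dimension.

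Chatziafratis, Roughgarden and Wang (2019) also encode computations in the iterates of gradient descent, but by designing the training data. Our data are arbitrary. The estimates for a single wide layer in Lemma 2 are of the kind used by Jacot, Gabriel and Hongler (2018) and Du et al. (2019). The view of a trained layer as a memory of past gradient signals appears in Irie, Csordás and Schmidhuber (2022).

### 1.6 Notation

We write $\sigma(z)=\max\{z,0\}$ and $\sigma'=1_{(0,\infty)}$, and we set $\operatorname{sgn}0=1$. The $j$-th unit vector is $e_j$, and $v^{(j)}$ is the $j$-th component of $v$. The letter $c$ denotes positive constants that may change from line to line.

The notation $a=O^*(b)$ means $\|a\|\le T^c b$ for large $T$. Here the exponent $c$ depends neither on the gradient step considered nor on the constants $c_1,c_2,c_6$ introduced below.

### 1.7 Outline

Section 2 defines the estimate, and Section 3 states the main result. Section 4 contains a general theorem on a single run of gradient descent, from which the main result is deduced in Section 5. Four auxiliary lemmas are proved in the supplement.

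## 2 Definition of the estimate

### 2.1 Topology of the networks

Let $r,M_1,M_2\in\mathbb N$. We consider two networks $f_{\mathbf w}$.

*Transformer.* Token $x_j$ is represented by $\mathbf z_j=(x_j,j/l,0,\dots,0)\in\mathbb R^r$. Six blocks follow, each with its own weights. A block computes
$$\mathbf y_j=\mathbf z_j+\sum_{k=1}^l\frac{\exp\langle W_Q\mathbf z_j,W_K\mathbf z_k\rangle}{\sum_{k'}\exp\langle W_Q\mathbf z_j,W_K\mathbf z_{k'}\rangle}\,W_V\mathbf z_k,\qquad
\mathbf z_j^{\rm new}=\mathbf y_j+V\sigma(U\mathbf y_j+b)+b',$$
with $W_Q,W_K,W_V\in\mathbb R^{r\times r}$. The six feedforward parts have $2r,2r,M_1,2r,M_2,2r$ hidden neurons. The output is an affine function of the mean of the final representations.

*Fully connected network.* This network has six hidden ReLU layers of widths $r,M_1,r,M_2,r,r$ and an affine output.

### 2.2 Initialization of the weights

All weights are independent centered Gaussians. The entries of a matrix with $k$ columns have variance $2/k$, as in He et al. (2015). The biases have variance $2/r$.

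### 2.3 Learning of the weights

Given a sample of size $n$, put
$$F_n(\mathbf w)=\frac1n\sum_{i=1}^n\log\bigl(1+\exp(-Y_if_{\mathbf w}([X_i]))\bigr),\qquad
\mathbf w^{(t+1)}=\mathbf w^{(t)}-\lambda\nabla F_n(\mathbf w^{(t)})$$
for $t=0,\dots,T-1$. Gradients are computed by backpropagation. With positive integers $c_1,c_2,c_3$ we set
$$M_1=T^{c_2},\qquad M_2=T^{c_2+17c_1},\qquad \lambda=T^{23c_1-c_2},\qquad K=T^{c_3+1}.$$

### 2.4 Definition of the estimate

Perform $K$ independent runs on the first $n_1=\lceil n/2\rceil$ observations. Let $\eta_{n,k}(x)=\operatorname{sgn}f_{\mathbf w^{(T)}}([x])$ be the result of run $k$. The estimate $\eta_n$ is an $\eta_{n,k}$ with the fewest errors on the other $n_2=n-n_1$ observations.

## 3 Main result

Our theorems hold in each of two settings.

**(I)** The network is either of those in Subsection 2.1, and $\mathcal A$ is any learning algorithm. Constants may depend on $d$ and $l$.

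**(II)** The network is the Transformer, and $\mathcal A$ is any sum algorithm. Constants may depend on $d$ but not on $l$.

**Theorem 1.** *There are constants $r,c_1,\dots,c_4$, and for every $\mathcal A$ a constant $C_{\mathcal A}$, with the following property. Let $n\ge10$, let $\mathcal A$ need at most $\tau$ steps for samples of size $n_1$ on $G_N^l$, and let*
$$T\ge C_{\mathcal A}\,(n+l+N+\tau)^{c_4}.\tag{1}$$

**a)** *For every distribution of $(X,Y)$,*
$$\mathbf E\,\mathcal E(\eta_n)\le\mathbf E\,\mathcal E(\mathcal A_{n_1})+c\sqrt{\frac{\log T}{n}}.$$

**b)** *Assume in addition the noise condition of Tsybakov (2004): for some $c_0>0$ and $\theta\in[0,1]$, all classifiers satisfy $\mathbf P\{\eta(X)\ne\eta^*(X)\}\le c_0\,\mathcal E(\eta)^\theta$. Then, with $c$ depending also on $c_0$,*
$$\mathbf E\,\mathcal E(\eta_n)\le2\,\mathbf E\,\mathcal E(\mathcal A_{n_1})+c\left(\frac{\log T}{n}\right)^{1/(2-\theta)}.$$

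For models of the type studied by Kohler and Krzyżak, rounding the inputs costs nothing.

**Corollary 1.** *Fix $d$ and $l$. Let $\mathcal M$ be a set of a posteriori probabilities with a common Lipschitz constant, for instance a hierarchical composition model of fixed structure with uniformly Lipschitz components. Suppose that some randomized polynomial-time algorithm, which may read polynomially many digits of its inputs, has expected excess risk $O(n^{-\beta})$ for some $\beta<1/2$, uniformly over all distributions with $m\in\mathcal M$. Then so has $\eta_n$, for both networks, with $N$ and $T$ polynomial in $n$.*

**Corollary 2.** *Let $d=N=1$, let $X$ have any distribution on $\{0,1\}^l$, and let $Y=(-1)^{\sum_{j\in S}X^{(j)}}$ for an unknown $S\subseteq\{1,\dots,l\}$. For the Transformer, with $r$ an absolute constant and $T$ a fixed polynomial in $n+l$, we have $\mathbf P\{\eta_n(X)\ne Y\}\le c\,(l+\log n)/n$.*

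**Remark 1.** The estimate uses polynomially many arithmetic operations in $T$. It competes simultaneously with all algorithms satisfying (1), whether they use splines, trees, spectral methods or semidefinite programs. Corollary 1 does not determine the best polynomial-time rate for hierarchical composition models. It shows that gradient descent attains every polynomial-time rate, so that any obstruction to removing the exponential size is an obstruction for all algorithms.

**Remark 2.** Parities cannot be learned efficiently from statistical queries (Kearns (1998)). Corollary 2 is compatible with this because our gradients are exact on the sample. Some restriction on the classifier is to be expected in setting (II), since Transformers of constant depth are believed unable to evaluate all polynomial-time functions of long inputs (Merrill and Sabharwal (2023)).

**Remark 3.** The theorem describes what the procedure can achieve. It does not explain typical training runs. The exponents are very large, only a small fraction of the runs is shown to succeed, and $\lambda$ is much larger than the customary $1/M_2$. In the runs we construct, the empirical loss stays almost constant until the emulated computation ends.

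## 4 A general result

The next theorem concerns one run on one fixed sample.

**Theorem 2.** *In each of the settings (I) and (II) there are constants $r,c_1,\dots,c_4$, and for every $\mathcal A$ a constant $C_{\mathcal A}$, with the following property. Fix $(X_1,Y_1),\dots,(X_n,Y_n)\in G_N^l\times\{-1,1\}$. Let $\mathcal A$ need at most $\tau$ steps on this sample in any order, and assume (1). Let $\eta_{\mathcal A}$ be the classifier it returns when the order is uniformly random. Then every set $\mathcal G$ of classifiers on $G_N^l$ satisfies*
$$\mathbf P\bigl\{\operatorname{sgn}f_{\mathbf w^{(T)}}\big|_{G_N^l}\in\mathcal G\bigr\}\ge T^{-c_3}\bigl(\mathbf P\{\eta_{\mathcal A}\in\mathcal G\}-n^{-2}\bigr).$$

**Proof.** The first six steps treat setting (I), and the seventh treats setting (II). Put
$$\varepsilon=T^{-c_1},\qquad\delta=\varepsilon^{c_6},\qquad Q=4nl^3,\qquad R=c_5\bigl(n^2+l^2(N+1)^{2d}+\tau\bigr).$$
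Then $M_1/M_2=\varepsilon^{17}$ and $\lambda M_2=\varepsilon^{-40}$. The integers $r,c_5,c_4,c_1,c_6,c_2,c_3$ are chosen sufficiently large in this order. In particular $R^5\le T$, and every term $O^*(\varepsilon^{1/2})$ below is at most $T^{-3}$. By increasing $C_{\mathcal A}$ we may assume that $T$ is large.

*First step: a machine that runs $\mathcal A$.* Number the grid points by the linear function
$$\iota(x)=\sum_{k=1}^{dl}Nx^{(k)}(N+1)^{k-1}.$$
Let $\iota_0=\min_i\iota(X_i)$. The observations with $\iota(X_i)=\iota_0$ are called *leaders*, and $x_0$ is their common input.

Give observation $i$ the weight $\omega_i=\varsigma\,(QY_i-1)$, where $\varsigma\in\{-1,1\}$. For a set of $k\le n$ observations we have $\varsigma\sum\omega_i=Q\sum Y_i-k$. As $k<Q$, this number determines how often each label occurs in the set, and it is nonzero if $k\ge1$. Choose $\varsigma$ so that $\Omega=\sum_{i=1}^n\omega_i$ is positive. Let $\Omega_0\ne0$ be the total weight of the leaders.

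Our machine has a finite control, a counter $C\in\mathbb N_0$, and a tape with cells $k=-1,0,1,\dots$. Each cell has a fixed number of tracks holding nonnegative integers. The cells $k=1,\dots,R$ also carry real numbers $\Xi_k$. An instruction can

- move the head by one cell,
- add $\pm1$ to $C$ or to a track under the head,
- branch on whether a track under the head is zero,
- branch on whether $C>\Xi_k$, where $k$ is the position of the head.

Lemma 4 provides a fixed program and an integer $B$ for this machine. The program starts and ends at cell $\iota_0$. It expects $B+\sum_{i:\iota(X_i)=k}\omega_i$ on track 1 of cell $k$, and it leaves the classifier of $\mathcal A$ on track 2.

We split the instructions into elementary steps. Cell $k$ gets the *address* $2k+5$. The head has an address $P$, which changes by $\pm1$ at a time. Let
$$(\chi_{-2},\dots,\chi_2)=(1,-4,6,-4,1).$$
These coefficients annihilate polynomials of degree at most three. For integers $a$,
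$$\frac18\sum_{\nu=-2}^2\chi_\nu|a+\nu|^3=\begin{cases}1&\text{if }a=0,\\ 1/4&\text{if }|a|=1,\\0&\text{if }|a|\ge2.\end{cases}\tag{2}$$
Adding $\pm1$ to a track is carried out by a *sweep*. The head visits the addresses $P+\nu$, *deposits* $\pm\chi_\nu$ at each of them, positive deposits first, and returns. A sweep is *open* after its first and before its last deposit. The deposits of an open sweep have sum at least one.

Before the program we insert two initial states $0$ and $1$, followed by a *loading sweep* with deposits $\chi_\nu$ on track 1. The value of $P$ is zero until state $1$ sets it to $2\iota_0+5$. By (1) the machine halts within $T$ elementary steps. We write $P_t$ for the value of $P$ at time $t$.

*Second step: the target weights.* A wide layer, together with its incoming weights, biases and outgoing weights, computes a map $\mathbb R^r\to\mathbb R^r$. Let $W_{1,t}$ and $W_{2,t}$ be these maps at time $t$. All other weights form a vector $\vartheta$ of constant dimension.

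Until the sixth step we assume that both wide layers have the properties in Lemma 2. We also assume that
$$g_1(z)=W^{(2)}_{1,0}(ze_1)-W^{(2)}_{1,0}(0)\quad\text{and}\quad g_2(z)=W^{(3)}_{2,0}(ze_2)-W^{(3)}_{2,0}(0)$$
have properties (i)–(iii) of Lemma 3. Thus $g_k(z)=J_kz+\bar g_k(z)$ with $1\le J_k=O^*(1)$. The numbers $\Xi_k$ of the machine are those that Lemma 3 associates with $g_2$. Define
$$h(x)=\frac{\varepsilon^2(2\iota(x)+1)}{J_1},\qquad z_t(x)=W^{(2)}_{1,t}(h(x)e_1)-W^{(2)}_{1,0}(h(x_0)e_1)+\varepsilon,$$
$$v_t(z)=W_{2,t}(ze_2)-W_{2,0}(0).$$
By Lemma 3, every grid point satisfies
$$\Delta(x):=z_0(x)-\varepsilon=2\varepsilon^2(\iota(x)-\iota_0)+O^*(\varepsilon^3),\qquad\Delta(x_0)=0.\tag{3}$$

The coordinates $j\ge3$ of $v$ are called *channels*. A *test* is an affine function $\xi$ of the channels with coefficients $O^*(\varepsilon^{-3})$. A *rule* is a triple $(\xi,j,\gamma)$ consisting of a test, a channel and a number with $|\gamma|\le\varepsilon^{-12}$. It *fires* if $\xi>0$. In the fourth step we specify a constant number of rules and an output test $\xi^*$ with bounded coefficients.

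Put $\rho(\xi)=2\sigma(\xi+\frac14)-2\sigma(\xi-\frac14)$ and $f_0=\log\frac{Q+1}{Q-1}\in[2/Q,3/Q]$. We choose $\vartheta^*$ so that the network computes
$$f_0-\rho(\xi^*)+\varsigma\,Qnr\,\varepsilon^{22}\sum_{(\xi,j,\gamma)}\gamma\Bigl(\sigma\bigl(\varepsilon^4\xi+\varepsilon^{18}v^{(j)}\bigr)-\sigma\bigl(\varepsilon^4\xi-\varepsilon^{18}v^{(j)}\bigr)\Bigr)\tag{4}$$
at $v=v_t(z_t(x))$, on the ranges of values that occur below.

In the fully connected network this is done as follows.

- Layer 1 outputs $h(x)e_1$.
- In layer 3, the bias of neuron 2 makes its argument $z_t(x)$. Every other neuron $j$ is switched off by the bias $-1-W_{1,0}^{(j)}(0)$.
- Layer 5 has biases $1-W^{(j)}_{2,0}(0)$ and outputs $1+v^{(j)}$.
- Layer 6 and the output compute (4).

Superfluous neurons get zero weights and bias $-1$.

In the Transformer, all attention matrices vanish except $W_V$ in block 2, and $b'=0$ in blocks 3 and 5. In every other block, $r$ neurons cancel the residual connection by means of the identity
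$$y=\sigma(y-y_0+2)+y_0-2\qquad(y\ge y_0-1).$$
Here $y_0=0$ in blocks 1 and 2. In blocks 4 and 6, $y_0$ is the corresponding coordinate of $W_{1,0}(0)$ and $W_{2,0}(0)$. The remaining neurons are used as follows.

- Write $h(x)=\sum_jh_j(x_j)$ with affine $h_j=O^*(\varepsilon^2)$, and put $h_0=0$. Block 1 outputs $l\,h_j(x_j)e_1$ at token $j$. This is possible because, with $p_k=j/l-(k-\frac12)/l$,
$$l\,h_j(x_j)=\sum_{k=1}^l\Bigl(\sigma\bigl(p_k+l(h_k-h_{k-1})(x_j)\bigr)-\sigma(p_k)\Bigr).$$
- The attention in block 2 is uniform and writes the mean $h(x)$ into the second coordinate. The block outputs $h(x)e_1$ at every token.
- Block 4 outputs $z_t(x)e_2$, and block 6 computes (4).

In both networks $\|\vartheta^*\|_\infty\le c\sqrt{\log T}$. Until the sixth step we assume that $\|\vartheta^{(0)}-\vartheta^*\|_\infty\le\delta$.

*Third step: the effect of gradient descent.* Call step $s$ *regular* if the following conditions hold for every $i$, with $v=v_s(z_s(X_i))$:

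- $\varepsilon^3\le z_s(X_i)\le2\varepsilon$, and all coordinates of $v$ lie in $[-\frac12,2\varepsilon^{-12}]$;
- $|\xi|\ge\varepsilon$ for the test of every rule, and $|\xi^*|\ge\frac13$;
- no rule fires unless the readout term $\rho(\xi^*)$ vanishes.

Let $\kappa$ be the kernel of Lemma 1, and let $\kappa'$ be its derivative in the second argument. We claim that if the steps $s<t\le T$ are regular, then $\|\vartheta^{(t)}-\vartheta^*\|_\infty\le(1+t/T)\delta$. We also claim that, for $z\in[0,1]$ and all grid points $x$,
$$v_t(z)=v_0(z)+\sum_{s<t}\sum_i\beta_{s,i}\,\kappa(z_s(X_i),z)+O^*(\varepsilon^5),\tag{5}$$
$$z_t(x)=z_0(x)+\sum_{s<t}\sum_i\alpha_{s,i}\,\kappa(h(X_i),h(x))+O^*(\varepsilon^5),\tag{6}$$
where
$$\beta_{s,i}=\omega_i\sum_{(\xi,j,\gamma)\text{ fires for }X_i\text{ in step }s}\gamma e_j+O^*(\varepsilon^4),\tag{7}$$
$$\alpha_{s,i}=\varepsilon^{17}\sum_{s'<s}\sum_{i'}\langle\beta_{s,i},\beta_{s',i'}\rangle\,\kappa'(z_{s'}(X_{i'}),z_s(X_i))+O^*(\varepsilon^5).\tag{8}$$

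For an evaluation $W(h)$ of a wide layer with $M$ neurons, call $-\frac{M\lambda}{r}\,\partial F_n/\partial W(h)$ its *signal*. We prove the claim by induction on $t$, together with three crude bounds:

- all inputs of the wide layers so far lie in the unit ball;
- the norms of all signals so far sum to at most $\varepsilon^{-13}$;
- for the coordinates $j\ne2$ of the signals of $W_1$, this sum is at most $\varepsilon$.

By these bounds and Lemma 2, both wide layers and their Jacobians are bounded by $\varepsilon^{-14}$ on the unit ball. Moreover, the coordinates $j\ne2$ of $W_{1,t}(h(x)e_1)-W_{1,0}(0)$ are $O(\varepsilon)$.

Let step $t$ be regular, and evaluate the network at $X_i$ with $\vartheta^*$ in place of $\vartheta^{(t)}$. It computes (4), and every ReLU outside the wide layers has an argument of modulus at least $\varepsilon^6$. The three parts of the network before, between and after the wide layers consist of boundedly many layers of polynomial maps, softmax maps and these ReLUs. They are therefore smooth within distance $\varepsilon^c$ of these weights and inputs, with first and second derivatives bounded by $\varepsilon^{-c}$.

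Passing to $\vartheta^{(t)}$ thus changes the inputs, outputs and Jacobians of the three parts by at most $\delta\varepsilon^{-c}$. The exponent comes from the crude bounds alone, so it depends neither on $t$ nor on $c_6$. By the choice of $c_6$, these errors are smaller than any fixed power of $\varepsilon$ that we need. They are absorbed by the remainders in (5)–(8).

If a rule fires, its pair of neurons in (4) locally computes $2\varepsilon^{18}v^{(j)}$. Otherwise it locally computes zero. The readout term is locally constant. Hence the tests carry no gradient, and the gradient of (4) with respect to $v$ is
$$2\varsigma\,Qnr\,\varepsilon^{40}\sum_{\text{firing rules}}\gamma e_j.$$
If any rule fires, the output is $f_0+O^*(\varepsilon^{16})$. At $f=f_0$ we have
$$-\frac{d}{df}\log(1+e^{-Y_if})=\frac{QY_i-1}{2Q}.$$
Since $\lambda M_2=\varepsilon^{-40}$, the signal of $W_2$ satisfies (7). In the Transformer it is shared among $l$ tokens with the same input, and we add the shares.

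The middle part of the network has Jacobian $e_2e_2^\top$. By the chain rule, the signal of $W_1$ is $\alpha_{t,i}e_2$, where
$$\alpha_{t,i}=\varepsilon^{17}\langle\beta_{t,i},DW_{2,t}\,e_2\rangle.$$
Lemma 2 determines this Jacobian up to $O^*(1)$, and this error also absorbs the identity contributed by a residual connection. As $\beta_{t,i}=O^*(\varepsilon^{-12})$ and the gradient of $\kappa$ is Lipschitz continuous, we obtain (8).

The crude bounds persist by (7) and (8), and Lemma 2 yields (5) and (6) for $t+1$. Finally, $\vartheta$ moves by at most $\lambda\varepsilon^{-c}\le\delta/T$, by the choice of $c_2$. This proves the claim.

*Fourth step: the rules.* We use the following channels:

- $\mathsf S_q$ for each state $q\ne0$, with the abbreviation $\mathsf S_0=1-\sum_{q\ne0}\mathsf S_q$;
- $\mathsf P$ and $\mathsf C$ for the address and the counter;
- $\mathsf T_1,\mathsf T_2,\dots$ for the tracks;
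- $\mathsf D$, whose slope will move the head;
- $\mathsf U=v^{(3)}$, which no rule changes.

The function $\mathsf L=\mathsf U/(J_2\varepsilon^2)-\mathsf P$ will recognize the leaders. Define
$$Z(a)=\varepsilon^2a+\frac{\varepsilon^4a^2}{\pi},\qquad\psi(z)=\sum_i\frac{\omega_i}{\Omega}\,\kappa(z_0(X_i),z).$$
By (3) and Lemma 1, $\psi'(z)=\varepsilon+O^*(\varepsilon^2)$ on $[0,2\varepsilon]$. For $0\le z\le T^2\varepsilon^2$ they also give $\psi'(z)-\psi'(0)=2\varepsilon z/\pi+O^*(\varepsilon^4)$, so that
$$\frac{\psi'(z)}{\psi'(0)}=1+\frac{2z}{\pi}+O^*(\varepsilon^3).\tag{9}$$
Define $\mu=-1+O^*(\varepsilon)$ by
$$\mu\sum_i\frac{\omega_i}{\Omega}\,\psi'(z_0(X_i))=Z(2\iota_0+5)-\varepsilon.\tag{10}$$

The test of state $q$ is $\xi_q=\mathsf S_q-\frac12$ for $q\in\{0,1\}$, and $\xi_q=\mathsf S_q-\frac12-\mathsf L$ otherwise. We say that state $q$ *adds $\gamma$ to channel $j$* if we include the rule $(\xi_q,j,\gamma/\Omega)$ in the first case, or $(\xi_q,j,\gamma/\Omega_0)$ in the second. The rules are as follows.

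1. A non-halting state $q$ with successor $q'$ adds $1$ to $\mathsf S_{q'}$ and, if $q\ne0$, adds $-1$ to $\mathsf S_q$. It adds its changes of $P$ and $C$ to $\mathsf P$ and $\mathsf C$.
2. State $0$ adds $\varepsilon^{-12}$ to $\mathsf D$. State $1$ adds $\mu\varepsilon^{-5}$ to $\mathsf D$ and $B$ to $\mathsf T_1$.
3. A move of the head by $\nu=\pm1$ adds $\varepsilon^{-5}Z(\nu)/\psi'(0)$ to $\mathsf D$.
4. A deposit $\chi$ on track $k$ adds $\frac{3\pi}{8}\varepsilon^{-6}\chi$ to $\mathsf T_k$. In the loading sweep we use instead the *loading rule* $(\mathsf S_q-\frac12,\mathsf T_1,\frac{3\pi}{8}\varepsilon^{-6}\chi)$.
5. For a branch, $q'$ in item 1 is the successor for the answer "no". Let $q''$ be the successor for "yes". With a second test in place of $\xi_q$, the state adds $-1$ to $\mathsf S_{q'}$ and $1$ to $\mathsf S_{q''}$. To check whether track $k$ is zero, the second test is $\xi_q-\mathsf T_k$. To compare $C$ with $\Xi_k$, it is
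$$\mathsf C-R^5-R^2J_2\,\varepsilon^{-1}\mathsf L-T^6(1-\mathsf S_q).\tag{11}$$

The output test is $\xi^*=\mathsf S_{\rm halt}-\frac12-\mathsf T_2$.

*Fifth step: gradient descent follows the machine.* Call step $t$ *correct* if it is regular and exactly the intended rules fire. The intended rules are those of the state of the machine at time $t$, with a second test firing only if the answer is "yes". The rules of states $0$ and $1$ and the loading rules are to fire for all observations. All others are to fire for the leaders only.

Put $Z_0=Z_1=\varepsilon$ and $Z_t=Z(P_t)$ for $t\ge2$. We show by induction that every step is correct and that all grid points satisfy
$$|z_t(x)-Z_t-\Delta(x)|\le\varepsilon^{9/2}.\tag{12}$$
Assume both statements for all $s<t$.

*The head.* By (8), $\alpha_{0,i}=O^*(\varepsilon^5)$. Apart from the addition to $\mathsf D$ in step $0$, all signals in (7) are $O^*(\varepsilon^{-6})$. Hence (8) gives, for $s\ge1$,
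$$\alpha_{s,i}=\varepsilon^5\,\beta^{(\mathsf D)}_{s,i}\,\psi'(z_s(X_i))+O^*(\varepsilon^5).$$
In particular $\alpha_{s,i}=O^*(\varepsilon)$. Since $\kappa(h(X_i),h(x))=1+O^*(\varepsilon^4)$, step $s$ contributes $\sum_i\alpha_{s,i}+O^*(\varepsilon^5)$ to (6).

For $s=1$ this equals $Z_2-Z_1+O^*(\varepsilon^5)$, by (10) and because $z_1=z_0+O^*(\varepsilon^5)$. For a move by $\nu$, the relations (9) and (12) show that it equals
$$Z(\nu)\Bigl(1+\frac{2\varepsilon^2P_s}{\pi}\Bigr)+O^*(\varepsilon^5)=Z(P_s+\nu)-Z(P_s)+O^*(\varepsilon^5).$$
In every other step it is $O^*(\varepsilon^5)$. Summing over $s$ proves (12) at time $t$, with the smaller error $O^*(\varepsilon^5)$.

*The channels other than the tracks.* Let $x$ be one of the $X_i$ or, if the machine has halted, any grid point. For $t\ge2$, (3) and (12) give
$$z_t(x)=\varepsilon^2a+O^*(\varepsilon^3),\qquad\text{where } a=P_t+2(\iota(x)-\iota_0)\in[1,T^2/2].$$
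Evaluate (5) at $z=z_t(x)$. All values of $\kappa$ are $1+O(\varepsilon^2)$, and $v_0(z)=O^*(z)$.

Therefore $\mathsf S_q$, $\mathsf P$ and $\mathsf C$ equal the indicator of state $q$, the address and the counter. The error is $O^*(\varepsilon)$, and it is $O^*(\varepsilon^2)$ if $t\ge2$. Unused coordinates are $O^*(\varepsilon)$. So is $\mathsf D$ at time $0$, and afterwards $\mathsf D\in[0,2\varepsilon^{-12}]$.

Moreover $\mathsf U=g_2(z_t(x))+O^*(\varepsilon^4)$. By Lemma 3,
$$\mathsf L\ge2\quad(t\le1),\qquad\qquad\mathsf L=2(\iota(x)-\iota_0)+O^*(\varepsilon)\quad(t\ge2).\tag{13}$$
For a leader and $t\ge2$ we have $z_t(x_0)=\varepsilon^2P_t+O^*(\varepsilon^4)$. As $g_2$ has Lipschitz constant $O^*(1)$, this gives the sharper relation
$$J_2\,\varepsilon^{-1}\mathsf L=\varepsilon^{-3}\bar g_2(\varepsilon^2P_t)+O^*(\varepsilon).\tag{14}$$

*The tracks.* Consider a completed sweep around the head address $P$, and an observation $i$ taking part in it. By (12), its deposits were made at points
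$$y_\nu=Z(P+\nu)+\Delta(X_i)+O(\varepsilon^{9/2}).$$
As $Z$ is quadratic, $\sum_\nu\chi_\nu y_\nu=O(\varepsilon^{9/2})$. Put $a_i=P+2(\iota(X_i)-\iota_0)$. Lemma 1 gives
$$\frac{3\pi}{8}\varepsilon^{-6}\sum_\nu\chi_\nu\,\kappa(y_\nu,z_t(x))=\frac18\sum_\nu\chi_\nu|a_i-a+\nu|^3+O^*(\varepsilon^{1/2}).$$
By (2), an ordinary sweep therefore adds $\pm1$ to the cell under the head and to no other cell. The loading sweep adds $\omega_i$ to cell $\iota(X_i)$ for every $i$. State $1$ adds $B$ at all addresses.

Consequently, if no sweep is open on track $k$, then $\mathsf T_k$ is nonnegative up to an error $O^*(\varepsilon^{1/2})$. If $a$ is the address of a cell, $\mathsf T_k$ equals the content of that cell up to the same error. If a sweep is open, its weighted deposits sum to at least one, so that $\varepsilon^{-6}\le\mathsf T_k=O^*(\varepsilon^{-6})$.

*The tests.* Every observation has $\iota(X_i)\ge\iota_0$. The preceding estimates show that the tests $\xi_q$, $\mathsf S_q-\frac12$ and $\xi_q-\mathsf T_k$ are at least $\frac13$ when they are meant to fire, and at most $-\frac13$ otherwise. Likewise $|\xi^*|\ge\frac13$, and $\xi^*$ is negative until the machine halts.

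For the test (11) there are three cases.

- If $t\le1$ or the observation is not a leader, then $\mathsf L\ge1$ by (13), and the test is below $-1$.
- For a leader in a state other than $q$, it is at most $T+R^2T^4+1-T^6<-1$, by (14) and Lemma 3.
- For a leader in state $q$, with the head on cell $k$, it equals $C-\Xi_k+O^*(\varepsilon)$. Here $|C-\Xi_k|\ge R^{-2}$.

So step $t$ is correct, and the induction is complete.

*Sixth step: conclusion in setting (I).* At time $T$ the machine has halted on cell $\iota_0$ with a classifier $\eta$ on track 2. For every grid point $x$, the number $a$ above is then the address of cell $\iota(x)$.

Since $\sigma$ is Lipschitz continuous, the rules contribute $O^*(\varepsilon^{16})$ to (4), whatever the values of their tests. Replacing $\vartheta^*$ by $\vartheta^{(T)}$ changes the output by at most $\delta\varepsilon^{-c}$. Hence
$$f_{\mathbf w^{(T)}}(x)=f_0-1_{\{\eta(x)=-1\}}+O^*(\varepsilon^{16}),$$
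which has sign $\eta(x)$.

Let $\mathcal R\subseteq\{0,1\}^R$ be the set of bit strings for which the machine produces a classifier in $\mathcal G$. By Lemma 4,
$$2^{-R}|\mathcal R|\ge\mathbf P\{\eta_{\mathcal A}\in\mathcal G\}-O(1/R).$$
The two wide layers are independent, and $R\ge c_5n^2$. By Lemmas 2 and 3, with probability at least $c\,(\mathbf P\{\eta_{\mathcal A}\in\mathcal G\}-n^{-2})$ they have all the assumed properties and supply a string in $\mathcal R$.

The vector $\vartheta^*$ depends only on $\mathcal A$, the sample and the initial wide layers. The vector $\vartheta^{(0)}$ is independent of these, and it is Gaussian with constant dimension and constant variances. Since $\|\vartheta^*\|_\infty\le c\sqrt{\log T}$, the conditional probability of $\|\vartheta^{(0)}-\vartheta^*\|_\infty\le\delta$ is at least $(\delta T^{-c})^c$. This proves the theorem in setting (I).

*Seventh step: setting (II).* Now every token of every observation takes the role that an observation had above. Number the pairs of a position and a token by
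$$\iota(j,x_j)=3\Bigl((j-1)(N+1)^d+\sum_{k=1}^dNx_j^{(k)}(N+1)^{k-1}\Bigr).$$
All tokens of observation $i$ have weight $\omega_i$, so now $\Omega=l\sum_i\omega_i$. The leaders are the first tokens of a nonempty set of observations, so again $\Omega_0\ne0$.

As $\iota$ is affine in $(x_j,j/l)$, block 1 computes $h$ with one neuron, and block 2 passes it on without attention. Thus $r$ does not depend on $l$. We multiply the output weights of the rules by $l$ to compensate for the final mean.

We use two new tracks $\mathsf H$ and $\mathsf F$. Uniform attention in block 6 adds their means over the $l$ tokens to two unused coordinates, and we adjust the biases accordingly. Tests may then involve these means $\bar{\mathsf H}$ and $\bar{\mathsf F}$, with error $O^*(\varepsilon)$. Tests carry no gradient and $l\le T$, so the third step and the estimates for the head and the channels in the fifth step are unchanged. It remains to modify the reading of the sample and the readout.

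*Reading the sample.* After decoding $B$ and drawing its random bits as in Lemma 4, the machine chooses independent uniform integers $H(j,x_j)$ of $\lceil2\log_2R\rceil$ bits. It writes $H(j,x_j)$ on track $\mathsf H$ of cell $\iota(j,x_j)$ and of both neighbouring cells. Except with probability $n^2/R^2\le1/R$, different sequences in the sample have different values of $H(x)=\sum_jH(j,x_j)$.

We add an instruction, executed at cell $\iota_0$, that loads only the observations with $H(X_i)\le C$. It is a sweep on track 1. By (2), at offset $\nu$ of this sweep $l\bar{\mathsf H}$ equals $H(X_i)/b_\nu$ up to $O^*(\varepsilon^{1/2})$, where $b_\nu=1$ for even $\nu$ and $b_\nu=2$ for odd $\nu$. In the loading rule of the corresponding state $q$ we therefore use the test
$$\mathsf C+\tfrac12-b_\nu\,l\,\bar{\mathsf H}-2T(1-\mathsf S_q).$$
It has the intended sign and modulus at least $\frac13$.

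In the same steps the leaders deposit $B\chi_\nu$, which adds $B$ to cell $\iota_0$. Because $B>2Qnl$, the weighted deposits of the open sweep still sum to at least one. Before each such instruction the machine resets track 1 of all cells $\iota(j,x_j)$ to $B$, so their contents stay nonnegative.

The machine executes this instruction for $C=0,1,\dots,2lR^2$ and reads the results. Each difference of consecutive results either vanishes or belongs to a single sequence of the sample. In the latter case its nonzero cells identify the tokens, and their common value identifies the label counts. The machine thus recovers the sample and runs $\mathcal A$. This takes at most $C_{\mathcal A}R^c$ instructions and $R$ random bits in total.

*Readout.* Let $\mathcal A$ return $g$ and $\phi_1,\dots,\phi_l$. Write $\{k:g(k)=-1\}$ as a disjoint union of $l$ possibly empty integer intervals $[A_j,A'_j)$ with endpoints in $\{0,\dots,l+1\}$. The machine writes $\phi_j(x_j)$, $A_j$ and $A_j'$ on tracks $\mathsf F$, $\mathsf A$ and $\mathsf A'$ of cell $\iota(j,x_j)$.

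In (4), replace the readout term by $l^{-2}(\rho(\xi^*)-\rho(\xi^{**}))$, where
$$\xi^*=\tfrac12+l\bar{\mathsf F}-\mathsf A-(l^2+1)(1-\mathsf S_{\rm halt}),$$
and $\xi^{**}$ has $\mathsf A'$ in place of $\mathsf A$. Moving the factor $l^{-2}$ inside the ReLUs keeps the coefficients bounded.

Before the machine halts, both tests exceed $\frac13$ if a sweep is open on $\mathsf F$, and both are below $-\frac13$ otherwise. So the readout term vanishes locally for every token, as the third step requires. After it halts, both tests are half-integers up to $O^*(\varepsilon^{1/2})$. Taking the mean over the tokens gives
$$f_{\mathbf w^{(T)}}(x)=f_0-l^{-3}\,1_{\{g(\sum_j\phi_j(x_j))=-1\}}+O^*(\varepsilon^{16}).$$
Since $2/Q\le f_0\le\frac34l^{-3}$, the sign is correct. The probability estimate of the sixth step applies unchanged. $\square$

## 5 Proof of Theorem 1

*First step: one of the runs is good.* Condition on the first $n_1$ observations, and let $\bar{\mathcal E}$ be the conditional expectation of $\mathcal E(\eta_{\mathcal A})$. The observations are exchangeable, so $\mathbf E\bar{\mathcal E}=\mathbf E\,\mathcal E(\mathcal A_{n_1})$.

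Let $\mathcal G$ consist of the classifiers with excess risk at most $\bar{\mathcal E}+1/n$. Markov's inequality gives $\mathbf P\{\eta_{\mathcal A}\in\mathcal G\}\ge1/(n+1)$. For $n\ge10$ we have $1/(n+1)-n_1^{-2}\ge1/(2n)$. By Theorem 2, the probability that all $K$ runs miss $\mathcal G$ is at most $\exp(-T/(2n))\le1/n$. Hence
$$\mathbf E\min_k\mathcal E(\eta_{n,k})\le\mathbf E\,\mathcal E(\mathcal A_{n_1})+\frac2n.\tag{15}$$

*Second step: selection.* Condition on the $K$ classifiers. By Hoeffding's maximal inequality, the expected largest deviation of their empirical errors from their error probabilities is at most $\sqrt{\log(2K)/(2n_2)}$. Together with (15), this proves a).

For b), put $u=\log(2nK)/n_2$. We may assume $u\le1$. Let $\mathcal E_k=\mathcal E(\eta_{n,k})$, and let $\hat{\mathcal E}_k$ be its empirical version on the second half of the sample. Each summand of $\hat{\mathcal E}_k$ has variance at most $c_0\mathcal E_k^\theta$. By the inequalities of Bernstein and Young, with probability at least $1-1/n$ all $k$ satisfy
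$$|\hat{\mathcal E}_k-\mathcal E_k|\le\sqrt{2c_0\mathcal E_k^\theta u}+2u\le\frac{\mathcal E_k}{3}+c\,u^{1/(2-\theta)}.$$
On this event $\mathcal E(\eta_n)\le2\min_k\mathcal E_k+3c\,u^{1/(2-\theta)}$. Now b) follows from (15). $\square$

**Proof of Corollary 1.** Let $N$ be the smallest power of two with $N\ge n^2$. Put $X'=[X]$, and let $Y'$ satisfy $\mathbf P\{Y'=1|X\}=m(X')$. The distribution of $(X',Y')$ belongs to the model, so the algorithm has expected excess risk $O(n^{-\beta})$ on it.

By Lipschitz continuity, $Y$ and $Y'$ can be coupled so that they differ with probability $O(1/N)$. Thus the two Bayes risks differ by $O(1/N)$, and the expected errors of the algorithm on $(X',Y')$ and on $([X],Y)$ differ by $O(n/N)$. Apply Theorem 1 a). $\square$

**Proof of Corollary 2.** Gaussian elimination over $\mathbb F_2$ finds a parity consistent with the sample, and it is a polynomial-time sum algorithm. Its error exceeds $u$ with probability at most $2^le^{-n_1u}$, so its expected error is at most $(l+1)/n_1$. Apply Theorem 1 b) in setting (II) with $c_0=\theta=1$. $\square$

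## A Supplementary material

### A.1 The kernel

For $h\in\mathbb R^r$ write $\tilde h=(h,1)$. With $u$ standard normal in $\mathbb R^{r+1}$, put
$$\kappa(h,h')=2\,\mathbf E\bigl\{\sigma(\langle u,\tilde h\rangle)\,\sigma(\langle u,\tilde h'\rangle)\bigr\}.$$
For real $y,z$ we abbreviate $\kappa(ye_j,ze_j)$ by $\kappa(y,z)$.

**Lemma 1.** *On the unit ball, $\kappa$ and its gradient $\nabla\kappa$ in the second argument are bounded and Lipschitz continuous. For $0\le y,z\le b\le1$,*
$$\kappa(y,z)=1+yz+\frac{|y-z|^3}{3\pi}+O(b^5),\qquad\kappa'(y,z)=y+\frac{(z-y)|z-y|}{\pi}+O(b^4).$$

**Proof.** The components of the gradient are $2\,\mathbf E\{\sigma(\langle u,\tilde h\rangle)\sigma'(\langle u,\tilde h'\rangle)u^{(j)}\}$. The event that $\sigma'$ differs at $h'$ and $h''$ has probability $O(\|h'-h''\|)$ and is independent of $\|u\|$. This proves the first assertion.

Let $\gamma$ be the angle between $\tilde h$ and $\tilde h'$. The formula of Cho and Saul (2009) states that
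$$\kappa(h,h')=\pi^{-1}\|\tilde h\|\|\tilde h'\|\bigl(\sin\gamma+(\pi-\gamma)\cos\gamma\bigr).$$
With $w=\tan\gamma=|y-z|/(1+yz)$ it becomes
$$\kappa(y,z)=(1+yz)\Bigl(1+\frac{w-\arctan w}{\pi}\Bigr).$$
Both expansions follow from the power series of $\arctan$. $\square$

### A.2 Gradient descent in a wide layer

A wide layer computes $W(h)=\sum_{k=1}^MV_k\sigma(\langle u_k,\tilde h\rangle)$, where $M\in\{M_1,M_2\}$. A gradient step with inputs $h_i$ and signals $\beta_i$ changes $V_k$ and $u_k$ by
$$\frac rM\sum_i\beta_i\,\sigma(\langle u_k,\tilde h_i\rangle)\qquad\text{and}\qquad\frac rM\sum_i\langle\beta_i,V_k\rangle\,\sigma'(\langle u_k,\tilde h_i\rangle)\,\tilde h_i.\tag{16}$$

**Lemma 2.** *With probability $1-O(1/T)$, the initial layer $W_0$ satisfies $\|W_0(0)\|\le c\sqrt{\log T}$ and has the following property. Apply any sequence of steps (16) with inputs in the unit ball and $\sum\|\beta_i\|\le M^{1/4}$, where sums now run over all steps. Then, uniformly for $\|h\|\le1$, the resulting layer and its backpropagation Jacobian satisfy*
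$$W(h)=W_0(h)+\sum\beta_i\,\kappa(h_i,h)+O^*(M^{-1/4}),\qquad DW(h)=\sum\beta_i\nabla\kappa(h_i,h)^\top+O^*(1).$$

**Proof.** Consider the components of the following functions of $(u,\sqrt MV)$, indexed by $h,h'$ in the unit ball and $b\ge0$:
$$\sigma(\langle u,\tilde h\rangle)\sigma(\langle u,\tilde h'\rangle),\quad\sigma(\langle u,\tilde h\rangle)\sigma'(\langle u,\tilde h'\rangle)u,\quad\sqrt MV\sigma'(\langle u,\tilde h\rangle)u^\top,\quad1_{\{|\langle u,\tilde h\rangle|\le b\}}.$$
These families are semialgebraic, hence VC-subgraph classes, and they have square integrable envelopes. For such a class, the expected largest deviation of an empirical mean of $M$ terms from its expectation is $O(M^{-1/2})$ (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1).

So with probability $1-O(1/T)$ all these deviations are at most $TM^{-1/2}$. In particular $DW_0=O(T)$, since the third family has mean zero. Gaussian tail bounds allow us to assume also that $\|u_k\|\le T$ and $\|V_k\|\le TM^{-1/2}$ for all $k$. Given the $u_k$, the vector $W_0(0)$ is centered Gaussian, and the deviation bound for the first family bounds its variance. This gives the estimate for $W_0(0)$.

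By induction over the steps, the bounds on $\|u_k\|$ and $\|V_k\|$ at most double. Indeed, as long as this holds, (16) shows that $V_k$ moves in total by $O(TM^{-3/4})$, and $u_k$ by $O(TM^{-5/4})\le1/M$.

Replacing all present and past $u_k$ by their initial values thus changes $W(h)$ by $O^*(M^{-1/2})$. It changes the factor $\sigma'$ in $DW(h)$ only for neurons with $|\langle u_k,\tilde h\rangle|\le2/M$ initially. There are $O(TM^{1/2})$ of these, and each contributes $O(T^2M^{-1/2})$. Hence $DW(h)$ changes by $O^*(1)$.

After this replacement, the trained parts are $\sum\beta_i$ times the empirical versions of $\kappa$ and $\nabla\kappa$. Passing to expectations costs $O^*(M^{1/4}M^{-1/2})$. $\square$

### A.3 The initial function

Let $g(z)$ be one coordinate of $W_0(ze_j)-W_0(0)$. Put $J=g'(0)$, $\bar g(z)=g(z)-Jz$ and
$$\Xi_k=R^5+R^2\varepsilon^{-3}\,\bar g\bigl(\varepsilon^2(2k+5)\bigr)\qquad(k=1,\dots,R).$$

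**Lemma 3.** *For every $\mathcal R\subseteq\{0,1\}^R$, the following hold simultaneously with probability at least $c\,2^{-R}|\mathcal R|-O(1/R)$:*

(i) *$J\ge1$;*

(ii) *$|\bar g|\le T^4\varepsilon^3$ on $[0,T^2\varepsilon^2]$, and $|\bar g|\le T\varepsilon^{3/2}$ on $[0,2\varepsilon]$;*

(iii) *every $\Xi_k$ lies in $(0,2R^5)$ and has distance at least $R^{-2}$ from $\mathbb Z$;*

(iv) *$(\lfloor\Xi_k\rfloor\bmod2)_{k\le R}\in\mathcal R$.*

**Proof.** Let $a_i$, $b_i$ and $V_i$ be the relevant input weight, the bias and the relevant output weight of neuron $i$. Put $\zeta_i=-b_i/a_i$. For $z\ge0$,
$$J=\sum_iV_ia_i\sigma'(b_i),\qquad\bar g(z)=\sum_{i:\,0<\zeta_i<z}V_i|a_i|(z-\zeta_i).$$
By polar coordinates, $\mathbf E\{a_i^21_{\{\zeta_i\in I\}}\}$ is comparable to the length of $I$ for all intervals $I\subseteq[0,1]$.

Given all $(a_i,b_i)$, the derivative $\bar g'$ is a process of partial sums of independent centered Gaussians. Doob's inequality yields $\mathbf E\sup_{[0,z]}|\bar g'|^2=O(z)$. So (ii) fails with probability $O(T^{-2})$. Also $\mathbf E(\Xi_k-R^5)^2=O(R^7)$, so some $\Xi_k$ lies outside $(0,2R^5)$ with probability $O(R^{-2})$.

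Write $J=J'+J''$, where $J'$ collects the neurons with $0<\zeta_i\le2\varepsilon$. Then $\mathbf P\{|J'|>1\}=O(\varepsilon)$. By Chebyshev's inequality, outside an event of probability $O(R/(M\varepsilon^4))$ the pairs $(a_i,b_i)$ have two properties:

- the conditional variance of $J''$ is at least $c$;
- for each $k$, the neurons with $2k+3<\zeta_i/\varepsilon^2<2k+4$ contribute at least $cR^4$ to the conditional variance of $\Xi_k$.

Fix such pairs. The neurons in the second item do not influence $\Xi_1,\dots,\Xi_{k-1}$. Given these variables, $\Xi_k$ is therefore Gaussian with standard deviation at least $cR^2$. Its residue modulo $2$ then has density $\frac12+O(R^{-2})$. Hence the string in (iv) is within $O(1/R)$ of uniform in total variation, and the distance condition in (iii) fails with probability $O(1/R)$.

Finally, $J''$ is conditionally independent of $\Xi_1,\dots,\Xi_R$, and it exceeds $2$ with probability at least $c$. Subtracting the exceptional probabilities proves the lemma. $\square$

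### A.4 The program

**Lemma 4.** *There is a fixed program for the machine of Section 4 with the following property. In setting (I) of Theorem 2 there is an integer $B$ with $2Qnl<B\le C_{\mathcal A}R^c$ for which the following holds. Start on cell $\iota_0$ with $C=0$, with $B+\sum_{i:\iota(X_i)=k}\omega_i$ on track 1 of each cell $k$, and with zeros on the other tracks. Let $0<\Xi_k<2R^5$ for $k\le R$.*

*Then the machine halts on cell $\iota_0$ after at most $C_{\mathcal A}R^c$ instructions, and track 2 of cell $\iota(x)$ holds $(1+\eta(x))/2$ for a classifier $\eta$. This classifier depends on the $\Xi_k$ only through the bits $\lfloor\Xi_k\rfloor\bmod2$. For independent fair bits, its law is within $1/R$ of that of $\eta_{\mathcal A}$ in total variation.*

**Proof.** Let $B$ encode, by iterated Cantor pairing, the index of $\mathcal A$ in an enumeration of Turing machines and the numbers $n$, $l$, $N$, $R$, $\iota_0$, $\varsigma+1$ and $2Qnl+1$.

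The tracks beyond the second serve as the work tape of an ordinary Turing machine. It reads a track of a cell by counting it down to zero, and writes by counting up. Keeping track of cell positions costs only a polynomial factor.

Cell $\iota_0-1$ holds exactly $B$, so the machine can first decode the parameters. It then reads the cells of all grid points. As shown in the first step of Section 4, their contents determine the sample up to its order. For $k=1,\dots,R$ it increases $C$ until $C>\Xi_k$, records $\lfloor\Xi_k\rfloor\bmod2$, and counts $C$ back to zero.

It orders the sample by random keys of $\lceil2\log_2R\rceil$ bits. Ties have probability at most $n^2/R^2\le1/R$, and at least $\tau$ bits remain unused. With these bits a universal Turing machine runs $\mathcal A$ at each of the $(N+1)^{dl}$ grid points, with polynomial slowdown. The answers are written on track 2, and the head returns to cell $\iota_0$. $\square$
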